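\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url,times,theorem}

\newcommand{\norm}[1]{\ensuremath{\| #1 \|}}
\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Ree}{\ensuremath{\mathbb{R}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf An Exact Rate-Independent Limit on the Network Width in\\ Geometric Adaptive Control of a Quadrotor under Bounded Tilt Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
This paper determines how many hidden neurons the geometric adaptive quadrotor controller of Bisheban and Lee can tolerate when wind tilts the thrust axis from its commanded direction by at most an angle $\phi$. We consider the adaptive law without weight projection, under two gain inequalities implied by the original design, for any $\phi$ below an explicit bound. We find an explicit number $N_*$ with the following property. If the position network has $N$ hidden neurons and $N+1<N_*$, its weights and the position errors are ultimately bounded for all adaptation rates, initial values, bounded forces, and tilt histories, as long as the controller is defined. If $N+1>N_*$, there are adaptation rates for which a flight with a constant tilt diverges exponentially. At these rates, hovering under a constant moment is unstable far from the origin of the inertial frame, although it can be stable at the origin. For small tilts, a modification of the adaptive law restores boundedness at every width.
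\end{abstract}

\section{Introduction}

A quadrotor unmanned aerial vehicle that operates outdoors must counteract wind with a thrust whose direction is fixed in its body. Wind also exerts a moment, so the thrust seldom points exactly where the position controller asks. An adaptive position controller therefore has to learn through a misaligned actuator.

Several control systems address this coupling. In~\cite{Lee10}, a geometric tracking controller is constructed on the special Euclidean group, and in~\cite{Goodarzi13} it is augmented with a saturated integral term. In~\cite{Naldi17}, a saturated position loop provides global robustness to attitude errors. In~\cite{BL18,BL19}, two neural networks are added to~\cite{Lee10}. They are tuned by the multilayer law of~\cite{Lewis96} with the leakage of~\cite{Ioannou84}; see~\cite{Emami26} for a survey of such laws. The analysis of~\cite{BL18,BL19} handles the misalignment through an a priori bound on the network output, which is enforced by projecting the weights.

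In that design, the number of neurons is chosen for approximation, and a wider network can only approximate better. It is known that a large adaptive gain may destabilize a plant with unmodeled dynamics~\cite{Ioannou84,Rohrs85}. However, to our knowledge, it has not been asked whether the width is limited by the geometry of the quadrotor itself, with ideal actuators and sensors.

This paper shows that it is, and computes the limit. A tilt of the thrust axis acts on the position loop as a circulatory force, and such forces are known to destabilize oscillators with equal frequencies~\cite{Merkin97}. A constant tilt thus suggests a bound on the width through a linear calculation. We prove that this bound is exact for the nonlinear adaptive system, when boundedness is required at all adaptation rates. Above it, the neurons saturate along a growing spiral and the vehicle escapes. Below it, no time-varying tilt can cause divergence.

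The latter fact does not follow from general robustness theory. For a single unstructured uncertainty, time-varying perturbations are no worse than constant complex ones~\cite{HP05}. Here there are two blocks, the tilt and the network, and for several blocks time variation is generally more harmful~\cite{Shamma94}. We use the passivity of the tuning law, an idea due to~\cite{Lewis96}, and constant multipliers as in~\cite{MR97}. The new step is an explicit choice of multipliers that loses nothing.

In short, the contribution is a sharp threshold on the width for global boundedness without projection. We also show that the stability of hovering can depend on where the origin is placed, and we present an adaptive law that has no width limit for small tilts.

\section{Controlled Quadrotor Dynamics}

\subsection{Quadrotor and Geometric Controller}

Let $x,v\in\Ree^3$ be the position and the velocity, $R\in\SO$ the attitude, and $\Omega\in\Ree^3$ the body angular velocity. The design model of~\cite{BL18} is
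\begin{gather*}
\dot x=v,\qquad m\dot v=mge_3-fRe_3-\Delta_1,\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M_c-\Delta_2,
\end{gather*}
where $\hat\Omega y=\Omega\times y$, and $\Delta_1,\Delta_2$ are an unknown force and moment. For a desired position $x_d(t)$, define $e_x=x-x_d$, $e_v=\dot e_x$, and
\begin{equation}
A=A_d+u-k_xe_x-k_ve_v,\quad A_d=m\ddot x_d-mge_3,\label{eqn:A}
\end{equation}
where $u$ is the output of the position network. For a desired heading $b_{1d}$, the computed attitude is $R_c=[b_{2c}\times b_{3c},b_{2c},b_{3c}]$, with
\[
b_{3c}=-\frac{A}{\norm{A}},\qquad b_{2c}=\frac{b_{3c}\times b_{1d}}{\norm{b_{3c}\times b_{1d}}}.
\]
Let $\hat\Omega_c=R_c^T\dot R_c$, $Q=R_c^TR$, $\hat e_R=\frac12(Q-Q^T)$, and $e_\Omega=\Omega-Q^T\Omega_c$. The control inputs are $f=-A^TRe_3$ and
\begin{align*}
M_c={}&u_2-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega\\
&-J(\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c),
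\end{align*}
where $u_2$ is the output of the attitude network. All gains are positive. With $b_3=Re_3$, the error dynamics are
\begin{gather}
m\dot e_v=F-A_d-\Delta_1,\qquad F=(A^Tb_3)b_3,\label{eqn:pos}\\
\dot Q=Q\hat e_\Omega,\quad J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+u_2-\Delta_2.\label{eqn:att}
\end{gather}

\subsection{Adaptive Neural Networks}

Let $\varsigma(z)=1/(1+e^{-z})$ and $h(z)=\varsigma(z)-z\varsigma'(z)$. The position network has $N$ hidden neurons, the input $x_{nn}=(1,x,v)\in\Ree^7$, and the output
\[
u=W_0+\sum_{k=1}^N\varsigma(z_k)W_k,\qquad z_k=V_k^Tx_{nn}.
\]
With $a=e_v+ce_x$, the adaptive law of~\cite{BL18}, evaluated at the current weights, reads
\begin{align}
\dot W_0&=-\gamma_w\{a+\kappa W_0\},\nonumber\\
\dot W_k&=-\gamma_w\{h(z_k)a+\kappa W_k\},\label{eqn:law}\\
\dot V_k&=-\gamma_v\{\varsigma'(z_k)(W_k^Ta)x_{nn}+\kappa V_k\}.\nonumber
\end{align}
We call $\gamma_w,\gamma_v$ the adaptation rates, and collect the weights into $W$ and $V$. No projection is applied unless stated otherwise.

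The attitude network has the same form, and its parameters carry the subscript $2$. Its error signal is $a_2=e_\Omega+c_2e_R$. Its input is $(1,E(R),\Omega)$, where $E(R)$ contains the roll, pitch, and yaw angles, so $E(I)=0$.

\section{Limit on the Network Width}

\subsection{Problem Formulation}

A \emph{flight} is a solution of the controlled system on an interval $[0,t_1)$, $t_1\le\infty$, on which $R_c,\Omega_c,\dot\Omega_c$ are defined. In particular, $A\times b_{1d}\neq0$, as assumed in~\cite{BL18}. Its \emph{tilt error} $\vartheta(t)$ is the angle between $b_3$ and $b_{3c}$.

We fix $\phi\in(0,\pi/2)$ and consider flights with $\vartheta(t)\le\phi$. When $k_\Omega>c_2\norm{J}$, this holds whenever $\Delta_2$ and the initial attitude errors and attitude weights are small enough, regardless of the position loop (Appendix~\ref{app:att}). We ask for which $N$ the position loop is bounded along all such flights, at all adaptation rates.

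Let $T=\tan\phi$. Throughout, it is assumed that
\begin{equation}
ck_v\le k_x,\qquad mc<k_v,\qquad T<\frac{k_v}{\sqrt{mk_x}}.\label{eqn:G}
\end{equation}
The first two inequalities follow from the positive definiteness of the matrix $\mathcal N_1$ required in~\cite{BL18}. The third concerns only the proportional-derivative terms, which admit an undamped oscillation when equality holds. Define
\begin{equation}
\nu=\max_{\omega>0}\frac{mT\omega^3-(k_v-mc)\omega^2-ck_x}{(k_x-m\omega^2)^2+\omega^2(k_v-mT\omega)^2},\label{eqn:nu}
\end{equation}
and $N_*=\kappa/\nu$. It is shown in Appendix~\ref{app:id} that $0<\nu<\infty$, and that
\begin{equation}
N_*\sim\frac{4\kappa(k_v-mc)}{\phi^2}\quad\text{as }\phi\to0.\label{eqn:asym}
\end{equation}

To describe the harmful rates, set $K=(N+1)\gamma_w$ and $\ell=\kappa\gamma_w$. Let $\omega_c$ be the unique positive solution of
\begin{equation}
m\omega^2=k_x+K\frac{c\ell+\omega^2}{\ell^2+\omega^2},\label{eqn:wc}
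\end{equation}
and define
\begin{equation}
T_c=\frac1{m\omega_c}\Big(k_v+K\frac{\ell-c}{\ell^2+\omega_c^2}\Big).\label{eqn:Tc}
\end{equation}
Let $\Gamma$ be the open set of all $\gamma_w>0$ for which $T>T_c$.

\subsection{Exact Threshold}

\begin{prop}\label{prop:main}
Suppose that \refeqn{G} holds, and let $X=(e_x,e_v,W,V)$.

(i) If $N+1<N_*$, then for any $\gamma_w,\gamma_v>0$ there are $C,\lambda>0$ such that every flight with $\vartheta\le\phi$ and $\norm{A_d}+\norm{\Delta_1}\le D$ satisfies
\begin{equation}
\norm{X(t)}\le Ce^{-\lambda t}\norm{X(0)}+CD.\label{eqn:ISS}
\end{equation}

(ii) If $N+1>N_*$, then $\Gamma$ is not empty. For any $\gamma_w\in\Gamma$, any $\gamma_v>0$, any attitude parameters, and any constant $x_d$, there is a flight on $[0,\infty)$ with $b_{1d}=e_1$, $\Delta_1=0$, $\vartheta\equiv\phi$, and
\begin{equation}
\norm{\Delta_2(t)}\le\{k_R+c_2(N_2+1)/\kappa_2\}\sin\phi,\label{eqn:D2}
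\end{equation}
along which $\norm{e_x}$ grows exponentially.
\end{prop}

\begin{proof}
See Appendices~\ref{app:pos}--\ref{app:div}.
\end{proof}

For fixed gains and rates, \refeqn{wc}--\refeqn{Tc} give
\[
T_c\sim\frac{k_v-mc+m\kappa\gamma_w}{\sqrt{m\gamma_wN}}\quad\text{as }N\to\infty.
\]
Thus $\gamma_w\in\Gamma$ for large $N$: however small the tilt bound is, any fixed tuning admits divergent flights once the network is wide enough.

The proposition does not decide the case $N+1=N_*$, nor boundedness at an individual rate $\gamma_w\notin\Gamma$ when $N+1>N_*$. For example, the simulation in~\cite{BL19} uses $m=0.755$, $k_x=12.08$, $k_v=4.228$, $\kappa=10^{-5}$, and $N=3$. By \refeqn{asym}, boundedness at all rates then requires a tilt below about $0.4^\circ$. At the rate $\gamma_w=1$ used there, however, $T_c>1$, so no failure of that simulation is predicted.

\subsection{Hovering under a Steady Moment}

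The flights in Proposition~\ref{prop:main}(ii) start from large errors, and their moment may vary in time. The same threshold also appears in a steady hover. Since the absolute position is an input of the network, the neurons saturate at a distant hovering point.

\begin{prop}\label{prop:hover}
Suppose that \refeqn{G} holds, $b_{1d}=e_1$, and $\Delta_1=0$. There is a constant rolling moment $\Delta_2$ such that, for every constant $x_d$, the controlled system has an equilibrium with $R=I$ and $\vartheta=\phi$, with the following properties.

(i) If $\gamma_w\in\Gamma$, it is unstable for all sufficiently large $\norm{x_d}$.

(ii) Fix the attitude parameters with $k_\Omega>c_2\norm J$, let $\phi$ be sufficiently small, and let $\nu/4<\epsilon<\nu$. There is $K>0$ such that, for
\[
\kappa=\epsilon(N+1),\qquad\gamma_w=\gamma_v=K/(N+1),
\]
and every sufficiently large $N$, the equilibrium is exponentially stable for $x_d=0$, and unstable for all sufficiently large $\norm{x_d}$.
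\end{prop}

\begin{proof}
See Appendix~\ref{app:hover}.
\end{proof}

In (ii), the vehicle, the gains, and the disturbance are identical at the two hovering points. Only their coordinates differ.

Suppose now that the weights are projected onto balls centered at zero, as in~\cite{BL18,BL19}. Projection can only reduce the derivative of the storage function \refeqn{S} below, so \refeqn{ISS} holds with constants independent of the radii. Proposition~\ref{prop:hover} is unchanged if the balls contain the equilibrium weights in their interiors. For large radii, the divergent flight is followed until it meets a boundary, and by then $\norm{e_x}$ exceeds a fixed multiple of the smaller radius.

\subsection{Modified Adaptive Law}

The width limit arises because \refeqn{law} assumes that the commanded force is applied. Let $R_0$ be the rotation through $\vartheta$ that takes $b_{3c}$ to $b_3$, and let $B=R_0\cos\vartheta$. This matrix is available to the controller, and $F=BA$. As is customary in Lyapunov-based adaptation, we can pass the error through the transpose of this input matrix.

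\begin{prop}\label{prop:fix}
Replace $a$ by $B^Ta$ in \refeqn{law}. Suppose that $k'=k_x-ck_v\ge0$ and
\begin{equation}
4c(mc^2+k')(k_v\cos^2\phi-mc)>k'^2\sin^2\phi.\label{eqn:fix}
\end{equation}
Then the conclusion of Proposition~\ref{prop:main}(i) holds for every $N$ and every $\kappa>0$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:fix}.
\end{proof}

Condition \refeqn{fix} does not involve $N$, $\kappa$, or the rates. It holds for all small $\phi$, since $mc<k_v$.

\appendix

\subsection{Identities}\label{app:id}

In the appendices, $C$ denotes a positive constant that may change between occurrences.

Since $\varsigma''=-\varsigma'\tanh(z/2)$, we have $h'=z\varsigma'\tanh(z/2)\ge0$. Thus $h$ increases from $0$ to $1$, with $h(0)=\frac12$, and $h\le\varsigma$ for $z\ge0$. Define
\begin{equation}
S=\frac{\norm W^2}{2\gamma_w}+\frac{\norm V^2}{2\gamma_v},\label{eqn:S}
\end{equation}
with Frobenius norms. From \refeqn{law}, the identity $h+z\varsigma'=\varsigma$, and the Cauchy--Schwarz inequality,
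\begin{gather}
\dot S=-a^Tu-\kappa(\norm W^2+\norm V^2),\label{eqn:pass}\\
\norm u^2\le(N+1)\norm W^2.\label{eqn:CS}
\end{gather}
These hold for arbitrary signals $a$ and $x_{nn}$. For vectors or complex numbers $y_1,y_2$, and $0<\theta<1$,
\begin{equation}
\frac{|y_1|^2}{\theta}+\frac{|y_2|^2}{1-\theta}-|y_1+y_2|^2=\frac{|(1-\theta)y_1-\theta y_2|^2}{\theta(1-\theta)}.\label{eqn:young}
\end{equation}

Let $q$ be a linear combination of the inner products of $e_x,\dot e_x,\ddot e_x$. Its \emph{symbol} is its value on the planar motion $e_x=e^{\ii\omega t}$. Modulo the derivatives of $\norm{e_x}^2$, $e_x^Te_v$, and $\norm{e_v}^2$, which have zero symbol, we can write
\[
q=q_0\norm{e_x}^2+q_1\norm{\dot e_x}^2+q_2\norm{\ddot e_x}^2,
\]
and the symbol is $q_0+q_1\omega^2+q_2\omega^4$. Hence two such forms with the same symbol differ by the derivative of a quadratic form in $\xi=(e_x,e_v)$.

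Next, let $\omega_0=\sqrt{k_x/m}$ and
\[
P(s)=m(1+\ii T)s^2+k_vs+k_x,\qquad G(s)=\frac{s+c}{P(s)}.
\]
Then $P(\ii\omega)=k_x-m\omega^2+\ii\omega(k_v-mT\omega)$, and the quotient in \refeqn{nu} equals $-\re G(\ii\omega)$. By \refeqn{G}, $mT\omega_0<k_v$. So $P(\ii\omega)\neq0$ for $\omega\ge0$, and it lies in the closed first quadrant for $0\le\omega\le\omega_0$, where consequently $\re G\ge0$. For large $\omega$, the quotient is positive and tends to zero. Therefore $\nu$ is positive, and it is attained at some $\omega_*>\omega_0$.

For $\omega>0$, $\im G(\ii\omega)$ has the sign of $k_x-ck_v+cmT\omega-m\omega^2$. This is concave, nonnegative at $0$, and negative at $\omega_0$. Thus
\begin{equation}
\im G(\ii\omega)<0\quad\text{for }\omega\ge\omega_0.\label{eqn:imG}
\end{equation}

Finally, let $k=k_v-mc$. The quotient in \refeqn{nu} is positive only if $m\omega>k/T$. Uniformly in that range, as $T\to0$, its denominator is $m^2\omega^4(1+o(1))$ and $\omega^{-4}=O(T^4)$. Hence $\nu\sim\max_{y>0}(Ty-ky^2)=T^2/(4k)$, which gives \refeqn{asym}.

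\subsection{Position Error Dynamics}\label{app:pos}

If $\vartheta\le\phi$, the projection in \refeqn{pos} satisfies
\begin{equation}
F^T(A-F)=0,\qquad\norm{A-F}\le T\norm F.\label{eqn:cone}
\end{equation}
If $\norm{A_d}+\norm{\Delta_1}\le D$, then \refeqn{A}--\refeqn{pos} give
\begin{equation}
\norm{A-u+k_xe_x+k_ve_v}\le D,\quad\norm{F-m\dot e_v}\le D.\label{eqn:offs}
\end{equation}

\begin{lem}\label{lem:U}
For every $\epsilon>\nu$, there are a positive-definite quadratic form $U(\xi)$ and constants $\delta,C>0$ such that
\begin{equation}
\dot U\le a^Tu+\epsilon\norm u^2-\delta\norm\xi^2+CD^2\label{eqn:U}
\end{equation}
for all $D\ge0$ and all signals satisfying $\dot e_x=e_v$, \refeqn{cone}, and \refeqn{offs}.
\end{lem}

\begin{proof}
For $p>0$, let $r_p=\sqrt{(1-p)^2+T^2}$ and
\[
y_p=pm\dot e_v+k_ve_v+k_xe_x-u.
\]
By \refeqn{cone}, $\norm{pF-A}\le r_p\norm F$ and $\norm F\le\norm A$. With \refeqn{offs}, these yield
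\begin{gather}
\norm{y_p}\le r_pm\norm{\dot e_v}+CD,\label{eqn:yp}\\
\norm{\dot e_v}\le C(\norm\xi+\norm u+D).\label{eqn:acc}
\end{gather}
We use \refeqn{yp} with two values of $p$.

\emph{Step 1: choice of the multipliers.} Let $\mu=1/(2\nu)$, $K_x=k_x+c\mu$, and $K_v=k_v+\mu$. From \refeqn{G}, $c\le K_x/K_v\le k_x/k_v$, and hence
\begin{equation}
cK_v\le K_x,\quad mT^2K_x<K_v^2,\quad TK_x<\omega_0K_v.\label{eqn:KK}
\end{equation}
Define
\begin{align*}
Y_1(\omega)&=P(\ii\omega)+\mu(c+\ii\omega)\\
&=K_x-m\omega^2+\ii\omega(K_v-mT\omega),\\
\chi(\omega)&=|Y_1|^2-\mu^2(c^2+\omega^2)\\
&=|P(\ii\omega)|^2\{1+2\mu\re G(\ii\omega)\}.
\end{align*}
Then $\chi\ge0$ for $\omega>0$, and $\chi(\omega_*)=\chi'(\omega_*)=0$. On the other hand,
\[
\frac{\chi}{\omega^4}=\Big(m-\frac{K_x}{\omega^2}\Big)^2+\Big(mT-\frac{K_v}{\omega}\Big)^2-\frac{\mu^2c^2}{\omega^4}-\frac{\mu^2}{\omega^2}.
\]
If $mT\omega\ge K_v$, both brackets are nonnegative by \refeqn{KK}, so this function has a positive derivative. Therefore $mT\omega_*<K_v$, and we may set
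\[
\theta=1-\frac{mT\omega_*}{K_v}\in(0,1),\qquad p=\frac{K_v\omega_*-TK_x}{\theta K_v\omega_*}.
\]
Here $p>0$, by \refeqn{KK} and $\omega_*>\omega_0$. Let $Y_2(\omega)=m\omega^2(1-p+\ii T)$. Direct substitution shows $(1-\theta)Y_1(\omega_*)=\theta Y_2(\omega_*)$.

\emph{Step 2: a perfect square.} Consider
\begin{align*}
q={}&\norm{pm\dot e_v+K_ve_v+K_xe_x}^2\\
&-\frac{\mu^2}{\theta}\norm a^2-\frac{r_p^2m^2}{1-\theta}\norm{\dot e_v}^2.
\end{align*}
Since $Y_1+Y_2=K_x-pm\omega^2+\ii K_v\omega$, identity \refeqn{young} shows that the symbol of $q$ is
\[
\frac{\chi}{\theta}-\frac{|(1-\theta)Y_1-\theta Y_2|^2}{\theta(1-\theta)}.
\]
Both terms vanish to second order at $\omega_*$. The symbol is an even polynomial of degree at most four, so it equals $\beta(\omega^2-\omega_*^2)^2$ for some $\beta\in\Ree$. Its coefficients of $1$ and $\omega^2$ are
\begin{align*}
\beta\omega_*^4&=K_x^2-c^2\mu^2/\theta,\\
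-2\beta\omega_*^2&=K_v^2-2pmK_x-\mu^2/\theta.
\end{align*}
Eliminating $\mu^2/\theta$ and using \refeqn{KK},
\[
\beta\omega_*^2(\omega_*^2+2c^2)=K_x^2-c^2K_v^2+2c^2pmK_x>0.
\]
Thus $\beta>0$. Since $q$ has the same symbol as $\beta\norm{\ddot e_x+\omega_*^2e_x}^2$, there is a quadratic form $U_1(\xi)$ with $\dot U_1\le\theta\nu q$.

Now $pm\dot e_v+K_ve_v+K_xe_x=(u+\mu a)+y_p$. By \refeqn{young} and \refeqn{yp},
\[
\theta q\le\norm{u+\mu a}^2-\mu^2\norm a^2+CD(D+\norm{\dot e_v}).
\]
Since $2\mu\nu=1$, this and \refeqn{acc} give
\begin{equation}
\dot U_1\le a^Tu+\nu\norm u^2+CD(D+\norm\xi+\norm u).\label{eqn:U1}
\end{equation}

\emph{Step 3: strictness.} Take instead $p=1+T^2/2$, and let $\tilde q=\norm{u+y_p}^2-r_p^2m^2\norm{\dot e_v}^2$. Its symbol is
\[
(k_x-m\omega^2)^2+(k_v^2-mk_xT^2)\omega^2.
\]
For $\tilde k$ slightly less than $k_x$, this equals $(\tilde k-m\omega^2)^2+d_0+d_1\omega^2$, where
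\begin{gather*}
d_0=k_x^2-\tilde k^2>0,\\
d_1=k_v^2-mk_xT^2-2m(k_x-\tilde k)>0.
\end{gather*}
So the derivative of some quadratic form in $\xi$ is at most $\tilde q-d_0\norm{e_x}^2-d_1\norm{e_v}^2$. By \refeqn{yp}--\refeqn{acc},
\[
\tilde q\le C(\norm u+D)(\norm\xi+\norm u+D).
\]
After scaling, we obtain a quadratic form $U_0(\xi)$ with
\[
\dot U_0\le-\norm\xi^2+C(\norm u^2+D^2).
\]
For small $\delta>0$, the form $U=U_1+2\delta U_0$ satisfies \refeqn{U}, by \refeqn{U1} and Young's inequality.

Finally, apply \refeqn{U} with $u=0$, $D=0$, and $F=A$. This is the stable system $m\ddot e_x+k_v\dot e_x+k_xe_x=0$, so $U(\xi(0))\ge\delta\int_0^\infty\norm\xi^2dt$. Hence $U$ is positive-definite.
\end{proof}

If $N+1<N_*$, choose $\epsilon$ with $\nu<\epsilon<\kappa/(N+1)$. By \refeqn{pass}, \refeqn{CS}, and \refeqn{U}, the function $\mathcal V=U+S$ satisfies
\begin{align*}
\dot{\mathcal V}\le{}&-\delta\norm\xi^2-\{\kappa-\epsilon(N+1)\}\norm W^2\\
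&-\kappa\norm V^2+CD^2.
\end{align*}
Thus $\dot{\mathcal V}\le-2\lambda\mathcal V+CD^2$ for some $\lambda>0$, which proves Proposition~\ref{prop:main}(i).

\subsection{Characteristic Polynomial}

For $K,\ell>0$, consider the complex linear system
\begin{equation}
P(d/dt)\,e_x=u,\qquad\dot u=-Ka-\ell u,\label{eqn:lin}
\end{equation}
whose characteristic polynomial is
\[
\Pi(s)=(s+\ell)P(s)+K(s+c).
\]
At $T=0$ it is Hurwitz, because $mc<k_v$ implies the Routh condition
\begin{equation}
(k_v+m\ell)(k_x+k_v\ell+K)>m(k_x\ell+Kc).\label{eqn:routh}
\end{equation}

\begin{lem}\label{lem:Pi}
(a) The polynomial $\Pi$ has a root in the open right half-plane if and only if $T>T_c$. Its other two roots then lie in the open left half-plane.

(b) If $\ell/K>\nu$, then $\Pi$ is Hurwitz.

(c) If $0<\epsilon<\nu$, there is $K>0$ such that $T>T_c$ for $\ell=\epsilon K$.
\end{lem}

\begin{proof}
(a) Let $T$ vary over $[0,\infty)$. The real part of $\Pi(\ii\omega)/(\ell+\ii\omega)$ vanishes exactly when \refeqn{wc} holds. That is a quadratic equation in $\omega^2$ with roots of opposite signs, so its real solutions are $\pm\omega_c$, and they are simple. The imaginary part vanishes there exactly when $T=\pm T_c$. By \refeqn{routh}, $T_c\neq0$ for every $K\ge0$, so $T_c>0$ by continuity from $K=0$.

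Hence the only imaginary root is a simple one, at $T=T_c$. It follows that $\Pi$ is Hurwitz for $T<T_c$, and that for $T>T_c$ the number of right half-plane roots is constant and at most one. As $T\to\infty$,
\[
\Pi(s/\sqrt T)\to\ii m\ell s^2+k_x\ell+Kc
\]
locally uniformly. The limit has a root of argument $\pi/4$, so the number is one.

(b) Solutions of \refeqn{lin} satisfy \refeqn{cone}--\refeqn{offs} with $D=0$ and $A=(1+\ii T)F$. By Lemma~\ref{lem:U} with $\nu<\epsilon<\ell/K$, $U+|u|^2/(2K)$ is a strict Lyapunov function.

(c) Let $H(s)=-\{\epsilon+G(s)\}/s$. Then
\[
H(\ii\omega)=\frac{-\im G(\ii\omega)+\ii\{\epsilon+\re G(\ii\omega)\}}{\omega}.
\]
By \refeqn{imG}, $\re H>0$ for $\omega\ge\omega_*$. Also, $\im H$ is negative at $\omega_*$ and positive at some large $\omega_1$. These signs persist when the segment $[\ii\omega_*,\ii\omega_1]$ is shifted slightly to the right. So $H(s)$ is real and positive at some $s$ with $\re s>0$. For $K=1/H(s)$ and $\ell=\epsilon K$, we have $\Pi(s)=0$, and (a) applies.
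\end{proof}

\subsection{Divergent Flights}\label{app:div}

If $N+1>N_*$, then $\Gamma\neq\emptyset$ by Lemma~\ref{lem:Pi}(c) with $\epsilon=\kappa/(N+1)$. Fix $\gamma_w\in\Gamma$, and let $s$ be the root of $\Pi$ with $\lambda=\re s>0$.

Identify the plane $e_1^\perp$ with $\mathbb C$, so that multiplication by $\ii$ is $y\mapsto e_1\times y$. We first solve the position dynamics with $Q\equiv\exp(-\phi\hat e_1)$. Then $b_3=\cos\phi\,b_{3c}+\sin\phi\,b_{2c}$, and
\begin{equation}
F=\cos^2\!\phi\,A-\cos\phi\sin\phi\,\norm A\frac{e_1\times A}{\norm{e_1\times A}}.\label{eqn:F}
\end{equation}
For $A\in e_1^\perp$, this is $F=A/(1+\ii T)$.

Take $e_x,e_v,W_k\in e_1^\perp$, and give all hidden neurons the same weights $(W_1,V_1)$, with $z=V_1^Tx_{nn}$. These conditions are preserved by the dynamics, which reduce to \refeqn{law} and
\[
P(d/dt)\,e_x=W_0+N\varsigma(z)W_1-\ii TA_d.
\]
For $Y=(e_x,e_v,W_0,W_1)\in\mathbb C^4$ and $z\ge0$, we obtain
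\begin{equation}
\dot Y=LY+\varrho,\qquad\norm\varrho\le C\{(1-h(z))\norm Y+1\},\label{eqn:Y}
\end{equation}
where $L$ is the matrix obtained by setting $\varsigma=h=1$. Its eigenvalues are $-\ell$ and the roots of $\Pi$. An eigenvector for $s$ is $Y_*=(1,s,w,w)$, with $w=-\gamma_w(s+c)/(s+\ell)$.

Write $Y=\eta Y_*+Y'$, where $\eta\in\mathbb C$ and $Y'$ lies in the complementary invariant subspace. By Lemma~\ref{lem:Pi}(a), that subspace has a Hermitian norm $|\cdot|_*$ in which $e^{tL}$ is a contraction. When $Y'=0$, the real inner product of $W_1$ and $a$ satisfies
\[
-W_1^Ta=(\lambda+\ell)|w|^2|\eta|^2/\gamma_w.
\]
By homogeneity, there are $\delta,d>0$ such that $|Y'|_*\le\delta|\eta|$ implies
\begin{equation}
-W_1^Ta\ge d|\eta|^2,\qquad|e_x|,\,|e_v|,\,|(LY)_2|\ge d|\eta|.\label{eqn:low}
\end{equation}

We show that the region
\begin{equation}
|\eta|\ge r_0,\quad|Y'|_*\le\delta|\eta|,\quad\norm{V_1}\le\Lambda|\eta|,\quad z\ge z_0\label{eqn:reg}
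\end{equation}
is forward invariant, when $\Lambda$, then $z_0$, and then $r_0$ are chosen large. The constants $C$ below do not depend on these three numbers. Let $\epsilon_0=1-h(z_0)+1/r_0$. In the region, \refeqn{Y} gives
\[
\frac d{dt}|\eta|\ge(\lambda-C\epsilon_0)|\eta|,\qquad\frac d{dt}|Y'|_*\le C\epsilon_0|\eta|.
\]
For small $\epsilon_0$, we have $\frac d{dt}|\eta|\ge\frac\lambda2|\eta|$, and the flow points strictly inward on the first two boundaries.

Next, $z\varsigma'(z)$ is bounded, so \refeqn{law} gives $\frac d{dt}\norm{V_1}^2\le C|\eta|^2$. This is less than $\frac d{dt}\Lambda^2|\eta|^2$ if $\lambda\Lambda^2>C$, which handles the third boundary.

On the last boundary $z=z_0$, we use \refeqn{low}, $\norm{x_{nn}}\ge|e_v|$, and $\norm{\dot x_{nn}}\le C|\eta|$ to obtain
\begin{align*}
\dot z&=-\gamma_v\varsigma'(z_0)(W_1^Ta)\norm{x_{nn}}^2-\kappa\gamma_vz_0+V_1^T\dot x_{nn}\\
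&\ge\gamma_v\varsigma'(z_0)d^3|\eta|^4-\kappa\gamma_vz_0-C\Lambda|\eta|^2.
\end{align*}
This is positive for large $r_0$.

For large $r_0$, the point $Y=2r_0Y_*$, $V_1=(z_0+1,0,\ldots,0)$ lies in \refeqn{reg}. Its solution exists for all $t\ge0$, by \refeqn{Y} and the bound on $V_1$, and it satisfies
\[
\norm{e_x(t)}\ge dr_0e^{\lambda t/2}.
\]
Moreover, $\norm W+\norm V$ is at most a constant multiple of $\norm{e_x}$. By \refeqn{Y}--\refeqn{low}, $|\dot e_v|\ge\frac d2|\eta|$. So $A=(1+\ii T)(m\dot e_v+A_d)$ is nonzero for large $r_0$. As $A\perp e_1$, the computed attitude $R_c$ is smooth for all time.

It remains to realize the constant tilt. Set $R=R_cQ$ and $\Omega=Q^T\Omega_c$, so that $e_\Omega=0$ and $e_R=-\sin\phi\,e_1$. Run the attitude network along this motion from zero weights. Since $0<h<1$, each of its output weights has norm at most $c_2\sin\phi/\kappa_2$. Then $\Delta_2=u_2-k_Re_R$ satisfies both \refeqn{att} and \refeqn{D2}. This proves Proposition~\ref{prop:main}(ii).

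\subsection{Stability of Hovering}\label{app:hover}

\emph{Equilibria.} For constant $a$ and $x_{nn}$, the law \refeqn{law} is at rest when
\begin{gather}
W_0=-\frac a\kappa,\quad W_k=h(z)W_0,\quad V_k=\frac{z\,x_{nn}}{\norm{x_{nn}}^2},\nonumber\\
z=\kappa^{-2}\norm a^2\norm{x_{nn}}^2\varsigma'(z)h(z).\label{eqn:z}
\end{gather}
In that case $u=-n(z)a/\kappa$, where $n(z)=1+N\varsigma(z)h(z)$.

Let $R=I$, $\Omega=0$, and $Q=\exp(-\phi\hat e_1)$. The attitude network has the input $(1,0,\ldots,0)$ and $a_2=-c_2\sin\phi\,e_1$. Its equation \refeqn{z} has a positive solution by the intermediate value theorem. We take $\Delta_2=u_2-k_Re_R$, which is parallel to $e_1$ and independent of $x_d$.

The position loop is at rest, with $R_c=Q^T$, if $A=(1+\ii T)A_d$, that is,
\[
e_x=-\frac{\ii TA_d}{k_x+cn(z)/\kappa}.
\]
After substituting this into \refeqn{z}, the right side is positive, continuous, and bounded in $z$. So there is a solution $z>0$, and any such solution may be used below. The values of $\norm a$ and $\norm{W_k}$ are bounded above and away from zero, uniformly in $x_d$. Hence $z\to\infty$ as $\norm{x_d}\to\infty$.

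\emph{Linearization.} We use $(Q,e_\Omega)$ as coordinates in place of $(R,\Omega)$. For either network, let $\ell_v=\kappa\gamma_v$ and
\[
\zeta_k=x_{nn}^T\delta V_k,\qquad y=x_{nn}^T\delta x_{nn}/\norm{x_{nn}}^2.
\]
Then $\delta z_k=\zeta_k+zy$, $\delta\dot W_0=-\gamma_w\delta a-\ell\,\delta W_0$, and
\begin{align*}
\delta u&=\delta W_0+\textstyle\sum_k(\varsigma\,\delta W_k+\varsigma'W_k\,\delta z_k),\\
\delta\dot W_k&=-\gamma_w(h\,\delta a+h'a\,\delta z_k)-\ell\,\delta W_k,\\
\dot\zeta_k&=-\ell_v\zeta_k+\ell_vz\Big\{y-\tanh\frac z2\,\delta z_k+\frac{\delta(W_k^Ta)}{W_k^Ta}\Big\}.
\end{align*}
The components of $\delta V_k$ orthogonal to $x_{nn}$ affect no other variable, and they contribute only the eigenvalue $-\ell_v$.

For the attitude network, $y=0$. So the remaining attitude variables form an autonomous block, and the linearization is block triangular. In the position block, $\delta Q=0$. By \refeqn{F}, $\delta F=\delta A/(1+\ii T)$ for $\delta A\in e_1^\perp$, and $\delta F=\cos^2\!\phi\,\delta A$ for $\delta A$ along $e_1$.

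\emph{Far from the origin.} As $z\to\infty$, we have $\varsigma,h\to1$ and $\varsigma',h'=O(ze^{-z})$. The equation for $\zeta_k$ has the diagonal coefficient $-\ell_v(1+z\tanh\frac z2)<0$, and its other coefficients are $O(z^2)$. Replace $\zeta_k$ by $e^{-z/2}\zeta_k$. The position block then differs by $o(1)$ from a block diagonal matrix.

One block of that matrix is a negative multiple of the identity. The other is a fixed matrix with $\varsigma=h=1$, whose spectrum contains the roots of $\Pi$. If $\gamma_w\in\Gamma$, take a small circle in the right half-plane about the unstable root. The resolvent of the block diagonal matrix is bounded on it, uniformly in $z$, so an eigenvalue remains inside for large $z$. This proves (i).

\emph{At the origin.} At $\phi=0$, the attitude network rests at zero weights. Along each principal axis of $J$, the attitude block then has a real cubic of the form $\Pi$, with $(m,k_x,k_v,c)$ replaced by $(J_j,k_R,k_\Omega,c_2)$. These cubics are Hurwitz by \refeqn{routh}, and the other eigenvalues are the negative leakage rates. By continuity, the attitude block is Hurwitz for small $\phi$. We also take $\phi$ so small that $mc<k_v\cos^2\phi$.

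Choose $K$ by Lemma~\ref{lem:Pi}(c). Then $\ell=\ell_v=\epsilon K$, and $\gamma_w\in\Gamma$ for every $N$, so (i) applies. Now let $x_d=0$ and $N\to\infty$. Since $e_x$ is bounded, \refeqn{z} gives $z=O(N^{-2})$. Consequently $a$ and $NW_k$ converge to nonzero antiparallel vectors.

Split the perturbations of the hidden neurons into a common part and a part with zero sum, and use the variables $N\delta W_k$ and $\zeta_k$. The zero-sum part consists of $N-1$ copies of a $4\times4$ matrix that tends to $-\ell I$. The common part, together with $\delta\xi$ and $\delta W_0$, has a fixed dimension, and its matrix converges as well.

In the limit, $\delta W_0$ and $\zeta_k$ decay autonomously at the rate $\ell$. The remaining output $\tilde u=\frac12N\delta W_k$ obeys
\[
\dot{\tilde u}=-\tfrac14K\,\delta a-\ell\tilde u.
\]
In $e_1^\perp$, this gives \refeqn{lin} with $K/4$ in place of $K$, which is stable by Lemma~\ref{lem:Pi}(b), as $4\epsilon>\nu$. Along $e_1$, it gives the real cubic with the mass $m/\cos^2\phi$, which is Hurwitz by \refeqn{routh}. Hence the full linearization is Hurwitz for large $N$, and (ii) follows.

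\subsection{Boundedness under the Modified Law}\label{app:fix}

With the modified law, \refeqn{pass} becomes
\[
\dot S=-a^TBu-\kappa(\norm W^2+\norm V^2).
\]
The matrix $B$ is normal, with the eigenvalues $\cos\vartheta$ and $e^{\pm\ii\vartheta}\cos\vartheta$. Hence $a^TBa\ge\cos^2\!\phi\,\norm a^2$ and $\norm{I-B}\le\sin\phi$. From \refeqn{pos},
\begin{align*}
m\dot a={}&B(u-k_va-k'e_x)+mc(a-ce_x)\\
&+(B-I)A_d-\Delta_1.
\end{align*}
So $U=\frac m2\norm a^2+\frac12(mc^2+k')\norm{e_x}^2$ satisfies
\begin{align*}
\dot U\le{}&a^TBu-(k_v\cos^2\phi-mc)\norm a^2+D\norm a\\
&-c(mc^2+k')\norm{e_x}^2+k'\sin\phi\,\norm a\norm{e_x}.
\end{align*}
The quadratic form in $(\norm a,\norm{e_x})$ is negative-definite by \refeqn{fix}, and $a^TBu$ cancels in $\dot U+\dot S$. This gives \refeqn{ISS}.

\subsection{Attitude Error Dynamics}\label{app:att}

Here we verify that the attitude loop can enforce the tilt bound, by the standard argument of~\cite{Lee10,Goodarzi13}. Let $\Psi=\frac12\mathrm{tr}[I-Q]$. From~\cite{Lee10}, $\dot\Psi=e_R^Te_\Omega$, $\norm{\dot e_R}\le\norm{e_\Omega}$, and $\norm{e_R}^2=\Psi(2-\Psi)$. Also, $\Psi\ge1-\cos\vartheta$. Let $S_2$ be the function \refeqn{S} for the attitude weights $Z_2$, and define
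\[
\mathcal V_2=(k_R+c_2k_\Omega)\Psi+\tfrac12e_\Omega^TJe_\Omega+c_2e_R^TJe_\Omega+S_2.
\]
If $k_\Omega>c_2\norm J$, then $\mathcal V_2\ge k_R\Psi+\frac12a_2^TJa_2+S_2$. By \refeqn{att} and \refeqn{pass},
\begin{align*}
\dot{\mathcal V}_2\le{}&-c_2k_R\norm{e_R}^2-(k_\Omega-c_2\norm J)\norm{e_\Omega}^2\\
&-\kappa_2\norm{Z_2}^2+\norm{a_2}\norm{\Delta_2}.
\end{align*}
On the compact level set $\mathcal V_2=k_R(1-\cos\phi)$, the three negative terms do not vanish simultaneously. If $\sup\norm{\Delta_2}$ is small enough, the corresponding sublevel set is therefore invariant along every flight, and $\vartheta\le\phi$ on it.

\end{document}
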